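\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A sharp threshold for the boundary controllability of two coupled degenerate/singular parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two parabolic equations governed by the same operator $-(ay_x)_x-\mu x^{\alpha-2}y+Vy$, with a constant coupling and one boundary control satisfying Kalman's condition. Here $0\le\alpha<1$, $\mu$ is at most the Hardy constant and, near $0$, $a\sim x^\alpha$ and $V\ge0$ (with $a\ge x^\alpha$ if $\mu$ is critical). For $a=x^\alpha$ and $V=0$, Allal, Hajjaj, Salhi and Sbai proved that approximate controllability implies null controllability at every time. We show that this persists when $|xa'/a-\alpha|\le K+o(1)$ and $V\le(M^2+o(1))\,x^{\alpha-2}(\log x/\log|\log x|)^2$ as $x\to0$, provided that
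\[
\frac{K}{\pi(2-\alpha)}+\frac{4M}{(2-\alpha)^2}<\frac32 .
\]
The threshold is optimal. At every point of the critical line, any controllable system of theirs whose coupling matrix has distinct real eigenvalues can be modified near $0$ so that it stays approximately controllable and has any prescribed minimal null control time in $[0,+\infty]$. The proofs rest on an optimal lower bound for the gaps between consecutive eigenvalues.
\end{abstract}

\section{Introduction}
We are concerned with the control system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-(a(x)y_x)_x-\dfrac{\mu}{x^{2-\alpha}}y+V(x)y=Ay, & (t,x)\in(0,T)\times(0,1),\\[2mm]
y(t,1)=Bv(t),\quad y(t,0)=0, & t\in(0,T),\\
y(0,x)=y_0(x), & x\in(0,1),
\end{array}
\right.
\end{equation}
in which the state $y$ has two components and the control $v\in L^2(0,T)$ is scalar. Throughout, $0\le\alpha<1$, $\mu\le\mu(\alpha)=(1-\alpha)^2/4$, and $A\in\mathcal L(\mathbb R^2)$, $B\in\mathbb R^2$ satisfy
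\begin{equation}\label{kalman}
\operatorname{rank}[B\,|\,AB]=2 .
\end{equation}
The eigenvalues of $A$ are denoted by $\alpha_1,\alpha_2$. We set
\[
\kappa=\frac{2-\alpha}2,\qquad \omega(x)=\frac{\log(1/x)}{\log\log(1/x)}\quad(0<x<e^{-e}),
\]
and we always assume that the pair of real functions $(a,V)$ is \emph{admissible}, in the following sense:
\begin{itemize}
\item $a\in C^1((0,1])$ is positive and $a(x)/x^\alpha\to1$ as $x\to0$; if $\mu=\mu(\alpha)$, then also $a\ge x^\alpha$ near $0$;
\item $V\in C^0((0,1])$ is nonnegative near $0$;
\item the following two numbers are finite:
\[
K(a)=\limsup_{x\to0}\Big|\frac{xa'(x)}{a(x)}-\alpha\Big|,\qquad
M(V)=\limsup_{x\to0}\frac{x^\kappa\sqrt{V(x)}}{\omega(x)} .
\]
\end{itemize}
The scalar operator in \eqref{sys} then has eigenvalues $\lambda_1<\lambda_2<\cdots$ (see Section~\ref{sec-prel}).

Our question comes from the paper \cite{AHSS} of Allal, Hajjaj, Salhi and Sbai, which deals with the \emph{model pair} $(a,V)=(x^\alpha,0)$. Extending the theorem of \cite{FBT} for the heat operator, they obtain two results.
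\begin{enumerate}
\item Approximate controllability is equivalent to
\begin{equation}\label{NR}
\lambda_n-\lambda_l\ne\alpha_1-\alpha_2\qquad\text{for all } n\ne l .
\end{equation}
\item Under \eqref{NR}, the system is null controllable at every time $T$, at a cost bounded by $Ce^{CT+C/T}$.
\end{enumerate}
Larger systems are treated in \cite{ABGT11,BBGO} for the heat operator, and in \cite{HMT} for the coefficient $x^\alpha$. In all these works the eigenvalues are known explicitly. For regular variable coefficients, the necessary spectral estimates can be found in \cite{ABM}.

On the other hand, a coupled parabolic system may need a positive time to be driven to zero. The one-dimensional boundary control examples that we know use different diffusion coefficients in the two equations \cite{ABGT14,Samb}, different potentials \cite{Ouaili}, or a coupling that depends on $x$ \cite{ABGT16,Samb}. None of these features is present in \eqref{sys}.

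Our purpose is to find out how far the degeneracy and the singularity can depart from the model before the second result of \cite{AHSS} breaks down. We work in the dual $X$ of the energy space, defined in Section~\ref{sec-prel}, with the usual terminology.

\begin{definition}
\begin{enumerate}
\item System \eqref{sys} is approximately controllable at time $T$ if, for each $y_0\in X$, the final states $y(T)$ obtained with $v\in L^2(0,T)$ are dense in $X$.
\item It is null controllable at time $T$ if, for each $y_0\in X$, one of these final states is $0$. The infimum of such times, in $[0,+\infty]$, is the minimal null control time.
\end{enumerate}
\end{definition}

The answer depends on the single number
\begin{equation}\label{gamma}
\gamma(K,M)=\frac K{2\pi\kappa}+\frac M{\kappa^2}=\frac{K}{\pi(2-\alpha)}+\frac{4M}{(2-\alpha)^2}.
\end{equation}
Our main result, Theorem~\ref{thm-main}, has two parts.
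\begin{enumerate}
\item If $\gamma(K(a),M(V))<3/2$, both results of \cite{AHSS} remain true.
\item Let $\gamma(K,M)=3/2$, let $\alpha_1\neq\alpha_2$ be real, and suppose that the model satisfies \eqref{NR}. Then every $T_*\in[0,+\infty]$ is the minimal null control time of an approximately controllable system \eqref{sys} with $K(a)=K$ and $M(V)=M$. Its coefficients are smooth on $(0,1]$ and differ from the model only in an arbitrarily small neighbourhood of $0$.
\end{enumerate}
Thus the critical value is $K=3\pi(2-\alpha)/2$ when $V=0$, and $M=3(2-\alpha)^2/8$ when $a=x^\alpha$. The threshold is an effect of the coupling, since a single equation is null controllable at every time for every admissible pair.

Both parts come from the estimate
\[
\liminf_{n\to\infty}\frac{\log(\lambda_{n+1}-\lambda_n)}{\log n}\ge\min\Big\{1,\frac32-\gamma(K(a),M(V))\Big\},
\]
which we prove for all admissible pairs and show to be optimal (Theorems~\ref{thm-gap} and~\ref{thm-prescribed}).

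Several of the techniques have a history. Lower bounds for eigenvalue gaps by ODE methods are due to Kirsch and Simon \cite{KS}; see also \cite{ABM}, and \cite{DP} for coefficients of small total variation. Trapping a solution by a resonant oscillation goes back to von Neumann and Wigner, and Castro and Zuazua \cite{CZ} used it on a sequence of shrinking intervals to disprove wave observability. Making the oscillation follow the sign of a trigonometric function of the Pr\"ufer angle, which produces the factor $1/\pi$ in \eqref{gamma}, is borrowed from the theory of embedded eigenvalues \cite{AE,Remling}. The passage from the spectrum to the minimal time uses the moment method \cite{FR}, and the resulting formula is of the type found in \cite{ABGT14,BBM}. To our knowledge, the optimal gap exponent, the threshold and the examples are new.

We will use the Paley--Wiener theorem in the following form (see \cite[Chapter 19]{Rudin}).

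\begin{theorem}\label{thm-PW}
Let $\tau>0$. Let $H$ be an entire function, square integrable on $i\mathbb R$, with $|H(z)|\le Ce^{C\sqrt{|z|}}\max\{1,e^{-\tau\Re z}\}$. Then $H(z)=\int_0^\tau e^{-zt}f(t)\,dt$ for some $f\in L^2(0,\tau)$, and $2\pi\|f\|_{L^2}^2=\int_{\mathbb R}|H(is)|^2ds$.
\end{theorem}

Section~\ref{sec-prel} sets up the spaces, the solutions and the duality. Section~\ref{sec-spec} contains the gap estimate and the construction of operators with prescribed gaps. Approximate controllability is characterized in Section~\ref{sec-approx}. The minimal time and the threshold are obtained in Section~\ref{sec-null}.

\section{Preliminary results}\label{sec-prel}
\subsection{Functional framework}
Write $q=V-\mu x^{\alpha-2}$ and
\[
Pf=-(af')'+qf,\qquad \mathcal E_I(f)=\int_I(af'^2+qf^2)\,dx,\qquad \mathcal E=\mathcal E_{(0,1)} .
\]
The letters $c,C$ stand for positive constants that may change from line to line.

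\begin{lemma}\label{lem-hardy}
There are $x_1\in(0,1)$ and $c_1,C>0$ such that, for $f\in C_c^\infty(0,1)$ and $0<x\le\xi\le x_1$,
\begin{equation}\label{hardy}
f(x)^2\le Cx^{1-\alpha}\Big(1+\log\frac\xi x\Big)\mathcal E_{(0,\xi)}(f),\qquad
\mathcal E_{(0,\xi)}(f)\ge c_1\xi^{-2\kappa}\int_0^\xi f^2 .
\end{equation}
\end{lemma}

\begin{proof}
By admissibility, there are $\vartheta\in(0,1]$ and $x_1$ such that $\mu\le\vartheta\mu(\alpha)$ and such that $a\ge\vartheta x^\alpha$, $V\ge0$ on $(0,x_1]$. If $f=x^{(1-\alpha)/2}z$, then
\begin{equation}\label{ground}
x^\alpha f'^2-\mu(\alpha)x^{\alpha-2}f^2=xz'^2+\tfrac{1-\alpha}2(z^2)' .
\end{equation}
Hence $\mathcal E_{(0,\xi)}(f)\ge c\,(z(\xi)^2+\int_0^\xi xz'^2)$. The first inequality follows by Cauchy--Schwarz, and the second by integrating the first.
\end{proof}

Thus $P$ is bounded below on $C_c^\infty(0,1)$. Let $\mathcal H\subset L^2(0,1)$ be the domain of the closure of $\mathcal E$, and let $X=(\mathcal H')^2$. We keep the letter $P$ for the Friedrichs extension, with domain $\{f\in\mathcal H: Pf\in L^2\}$. This is the meaning of the boundary condition at $0$, as it is for the model in \cite{AHSS}.

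By Lemma~\ref{lem-hardy}, the norm of $\mathcal H$ controls that of $H^1(\xi,1)$ for every $\xi>0$. So $\mathcal E_{(0,\xi)}=\mathcal E-\mathcal E_{(\xi,1)}$ and \eqref{hardy} extend to $\mathcal H$, and $\mathcal H$ is compactly embedded in $L^2(0,1)$. Let $(\Phi_n)$ be an orthonormal basis of real eigenfunctions, $P\Phi_n=\lambda_n\Phi_n$. They are classical solutions on $(0,1]$ and vanish at $1$. Therefore the eigenvalues are simple and
\[
\beta_n:=a(1)\Phi_n'(1)\ne0 .
\]
If $u$ is an eigenfunction with eigenvalue $\lambda$, an integration by parts on $(\xi,1)$ gives $\mathcal E_{(0,\xi)}(u)=\lambda\int_0^\xi u^2+(auu')(\xi)$. Consequently
\begin{equation}\label{origin}
(auu')(\xi)\ge(c_1\xi^{-2\kappa}-\lambda)\int_0^\xi u^2,\qquad 0<\xi\le x_1 .
\end{equation}

We record two consequences of the min-max principle. Let $\lambda_n^\varepsilon$ be the Dirichlet eigenvalues of $P$ on $(\varepsilon,1)$. Since $C_c^\infty(0,1)$ is dense in $\mathcal H$, we have $\lambda_n^\varepsilon\to\lambda_n$ as $\varepsilon\to0$. If an admissible pair satisfies $\tilde a\ge a$ and $\tilde V\ge V$, with equality on $[\varepsilon,1]$, its eigenvalues obey
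\begin{equation}\label{sandwich}
\lambda_n\le\tilde\lambda_n\le\lambda_n^\varepsilon .
\end{equation}
Secondly, each $\lambda_n$ is continuous with respect to uniformly small changes of $(a,V)$ on a fixed compact subset of $(0,1]$, because such changes are small relative to the norm of $\mathcal H$.

\subsection{Well-posedness}
For $\varphi_0\in\mathcal H^2$, the adjoint state $\varphi(t)=e^{-(T-t)(P-A^*)}\varphi_0$ belongs to $C^0([0,T];\mathcal H^2)\cap L^2(0,T;D(P)^2)$, by the spectral theorem. Since $P$ is regular near $1$, we have $|f'(1)|\le C\|f\|_{D(P)}$. This gives
\begin{equation}\label{trace}
|\beta_n|\le C(1+|\lambda_n|),\qquad \|\varphi_x(\cdot,1)\|_{L^2(0,T)}\le C_T\|\varphi_0\|_{\mathcal H^2}.
\end{equation}
So the control operator is admissible, and for $y_0\in X$, $v\in L^2(0,T)$ system \eqref{sys} has a unique solution by transposition $y\in C^0([0,T];X)$, depending continuously on the data \cite[Section 2.3]{Coron}. Its coefficients $y_n=\langle y,\Phi_n\rangle\in\mathbb R^2$ solve $y_n'=(A-\lambda_n)y_n-\beta_nBv$.

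\subsection{Duality}
Set $\widehat v(z)=\int_0^Te^{-zt}v(T-t)\,dt$. Then
\[
y_n(T)=e^{-T(\lambda_n-A)}y_n(0)-\beta_n\widehat v(\lambda_n-A)B .
\]
This formula and the Hahn--Banach theorem give the standard characterizations below.

\begin{proposition}\label{prop-dual}
\begin{enumerate}
\item One has $y(T)=0$ if and only if
\begin{equation}\label{moment}
\beta_n\widehat v(\lambda_n-A)B=e^{-T(\lambda_n-A)}y_n(0)\qquad\text{for all }n\ge1 .
\end{equation}
\item System \eqref{sys} is approximately controllable at time $T$ if and only if the only $\varphi_0=\sum_{n\geq1}\varphi_n\Phi_n\in\mathcal H^2$ satisfying
\begin{equation}\label{uc}
\sum_{n\ge1}\beta_ne^{-\lambda_nt}B^*e^{tA^*}\varphi_n=0\qquad\text{on }(0,T)
\end{equation}
is $\varphi_0=0$.
\end{enumerate}
\end{proposition}

\section{Spectral analysis}\label{sec-spec}
\subsection{Gaps of scalar degenerate/singular operators}\label{sub-gap}
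In this subsection $K=K(a)$, $M=M(V)$ and $\gamma=\gamma(K,M)$. For a large parameter $k$, put $w=\log k/\log\log k$ and define $\xi_0<\xi_1<\xi_2$ by
\[
k\xi_0^\kappa=\sqrt{c_1/3},\qquad k\xi_1^\kappa=\frac w{\sqrt{\log\log k}},\qquad k\xi_2^\kappa=\log^2k .
\]
As $k\to\infty$, for any fixed $c>0$,
\begin{equation}\label{omega}
\omega(x)=(\kappa^{-1}+o(1))\,w\qquad\text{uniformly for } c\le kx^\kappa\le\log^2k .
\end{equation}
Since $\omega$ is decreasing, it follows that $|q|\le Cw^2x^{\alpha-2}$ on $[\xi_0,1]$.

Let $u\ne0$ be a real solution of $-(au')'+qu=\lambda u$, where $|\lambda-k^2|\le k$. Its Pr\"ufer variables $r>0$ and $\theta$ are defined by
\begin{equation}\label{prufer}
u=a^{-1/4}r\sin\theta,\qquad au'=ka^{1/4}r\cos\theta .
\end{equation}
With $\Omega=(q+k^2-\lambda)/(k\sqrt a)$, they satisfy
\begin{equation}\label{prufer-eq}
\frac{r'}r=-\frac{a'}{4a}\cos2\theta+\frac\Omega2\sin2\theta,\qquad
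\theta'=\frac k{\sqrt a}+\frac{a'}{4a}\sin2\theta-\Omega\sin^2\theta ,
\end{equation}
and on $[\xi_0,1]$ we have
\begin{equation}\label{Omega}
\Big|\frac{a'}a\Big|\le\frac Cx,\qquad |\Omega|\le C\Big(\frac{w^2}{kx^{1+\kappa}}+x^{-\alpha/2}\Big).
\end{equation}

\begin{lemma}\label{lem-aver}
Let $G$ be continuous and $\pi$-periodic, with mean $\overline G$. Let $I\subset(0,1]$ be an interval on which $kx^\kappa\ge1$, and let $\theta\in C^1(I)$ satisfy $|\theta'-ka^{-1/2}|\le C_1/x$. Then
\[
\Big|\int_I\big(G(\theta)-\overline G\big)\frac{dx}x\Big|\le C,
\]
where $C$ depends only on $G$, $C_1$ and upper bounds for $a/x^\alpha$ and $|xa'/a|$.
\end{lemma}

\begin{proof}
Let $H$ be a periodic primitive of $G-\overline G$. The function $\frac{\sqrt a}{kx}H(\theta)$ is bounded on $I$, and its derivative is $(G(\theta)-\overline G)/x+O(k^{-1}x^{-1-\kappa})$.
\end{proof}

The next lemma limits the growth and the decay of $r$. On $[\xi_0,1]$ define
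\[
\Psi(x)=\frac{Mw}\kappa\log\frac{\min\{x,\xi_1\}}{\xi_0}+\frac K{2\pi}\log\frac x{\xi_0}.
\]
This function is nondecreasing, $\Psi(\xi_0)=0$, and $\Psi(1)=(\gamma+o(1))\log k$.

\begin{lemma}\label{lem-growth}
Uniformly in $u$, in $|\lambda-k^2|\le k$ and in $\xi_0\le x\le x'\le1$,
\[
\Big|\log\frac{r(x')}{r(x)}\Big|\le\Psi(x')-\Psi(x)+o(\log k).
\]
\end{lemma}

\begin{proof}
It suffices to treat three intervals separately.

\smallskip\noindent\textbf{Case 1: $x,x'\in[\xi_0,\xi_1]$.} Fix $\eta>0$ and let $m=(M/\kappa+\eta)w$. With a dot for $x\,d/dx$, the equation reads
\[
\ddot u=(1-xa'/a)\dot u+\frac{x^2(q-\lambda)}a\,u .
\]
Here $x^2\lambda/a=o(w^2)$, so \eqref{omega} gives $|x^2(q-\lambda)/a|\le m^2$ for large $k$. Hence $E=m^2u^2+\dot u^2$ satisfies $|\dot E|\le(2m+C)E$. Since $r^2=a^{1/2}(u^2+ak^{-2}x^{-2}\dot u^2)$, we also have $\log r^2=\log E+\frac\alpha2\log\xi_0+O(\log\log k)$. Therefore
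\[
\Big|\log\frac{r(x')}{r(x)}\Big|\le(m+C)\log\frac{x'}x+O(\log\log k)
\le\frac{Mw}\kappa\log\frac{x'}x+\Big(\frac\eta\kappa+o(1)\Big)\log k ,
\]
and $\eta$ is arbitrary.

\smallskip\noindent\textbf{Case 2: $x,x'\in[\xi_1,\xi_2]$.} By \eqref{Omega},
\begin{equation}\label{middle}
\int_{\xi_1}^{\xi_2}\Big|\frac{a'}a\Big|+\int_{\xi_1}^1|\Omega|\le C\log\log k+Cw\sqrt{\log\log k}=o(\log k),
\end{equation}
and the claim follows from \eqref{prufer-eq}.

\smallskip\noindent\textbf{Case 3: $x,x'\in[\xi_2,1]$.} Now $\theta'=ka^{-1/2}+O(1/x)$. Write $xa'/a=\alpha+\epsilon(x)$, so that $\int_{\xi_2}^1(|\epsilon|-K)_+\,dx/x=o(\log k)$. Lemma~\ref{lem-aver}, applied to $\cos2\theta$ and to $|\cos2\theta|$, whose means are $0$ and $2/\pi$, yields
\[
\Big|\int_x^{x'}\frac{a'}{4a}\cos2\theta\Big|\le\frac K{2\pi}\log\frac{x'}x+o(\log k).
\]
The term containing $\Omega$ is covered by \eqref{middle}.
\end{proof}

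\begin{theorem}\label{thm-gap}
Let $(a,V)$ be admissible, $\gamma=\gamma(K(a),M(V))$ and $\ell=\int_0^1a^{-1/2}$. As $n\to\infty$,
\begin{gather}
\sqrt{\lambda_n}=\frac{\pi n}\ell+O(\log^2n),\qquad cn^{-C}\le|\beta_n|\le Cn^2,\label{weyl}\\
\lambda_{n+1}-\lambda_n\ge n^{\min\{1,\,3/2-\gamma\}-o(1)}.\label{gap}
\end{gather}
\end{theorem}

\begin{proof}
\textbf{Step 1: counting the eigenvalues.} Consider the two regular problems on $(\xi_0,1)$ with a Dirichlet condition at $1$ and a Dirichlet or Neumann condition at $\xi_0$. For $\lambda=k^2$, \eqref{prufer-eq} and \eqref{Omega} give $\theta(1)-\theta(\xi_0)=k\ell+O(\log^2k)$. By Sturm's oscillation theorem, each problem has $k\ell/\pi+O(\log^2k)$ eigenvalues not exceeding $k^2$.

The number of $\lambda_n\le k^2$ is at least the Dirichlet count. If $f$ lies in the span of the corresponding $\Phi_n$, then $\mathcal E(f)\le k^2\|f\|_{L^2}^2$, and \eqref{hardy} gives
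\[
\mathcal E_{(\xi_0,1)}(f)\le k^2\int_{\xi_0}^1f^2-2k^2\int_0^{\xi_0}f^2 .
\]
So restriction to $(\xi_0,1)$ is injective on this span, and its dimension is at most the Neumann count. This proves the first part of \eqref{weyl}.

\smallskip\noindent\textbf{Step 2: the traces.} Let $u$ be an eigenfunction with $|\lambda-k^2|\le k$. By \eqref{origin} and the choice of $\xi_0$,
\begin{equation}\label{start}
uu'>0\ \text{ on }(0,\xi_0],\qquad \int_0^{\xi_0}u^2\le\frac{(auu')(\xi_0)}{k^2}\le\frac{r(\xi_0)^2}k .
\end{equation}
For $u=\Phi_n$ and $k^2=\lambda_n$, Lemma~\ref{lem-growth} now gives $1=\int_0^1u^2\le k^Cr(1)^2$. Since $|\beta_n|=ka(1)^{1/4}r(1)$, the lower bound for $\beta_n$ follows. The upper bound is \eqref{trace}.

\smallskip\noindent\textbf{Step 3: the gaps.} Let $k^2=\lambda_n$ and $\Delta=\lambda_{n+1}-\lambda_n$. We may assume $\Delta\le k$. Choose the signs of $u=\pm\Phi_n$ and $\tilde u=\pm\Phi_{n+1}$ so that both are positive on $(0,\xi_0]$. Define $(r,\theta)$ and $(\tilde r,\tilde\theta)$ by \eqref{prufer} with the same $k$. By \eqref{start}, we can take both angles in $(0,\pi/2)$ at $\xi_0$. The Wronskian vanishes at $1$ and has derivative $\Delta u\tilde u$. By orthogonality,
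\begin{equation}\label{wronski}
kr\tilde r\sin(\tilde\theta-\theta)=a(u'\tilde u-u\tilde u')=-\Delta\int_x^1u\tilde u=\Delta\int_0^xu\tilde u .
\end{equation}
In particular $0<\tilde\theta-\theta<\pi/2$ at $\xi_0$. Comparison in \eqref{prufer-eq} shows that $\tilde\theta-\theta$ stays positive, and at $1$ it is a multiple of $\pi$. Hence it equals $\pi/2$ at some $x_*\in(\xi_0,1)$.

At $x=x_*$ we estimate each of the two integrals in \eqref{wronski} by Lemma~\ref{lem-growth} and \eqref{start}, and divide by $r(x_*)\tilde r(x_*)$. This gives
\begin{align*}
k&\le\Delta\,k^{o(1)}e^{-2\Psi(x_*)}k^{2\gamma},\\
k&\le\Delta\,k^{o(1)}e^{2\Psi(x_*)}\Big(\frac1k+\int_{\xi_0}^1x^\kappa e^{-2\Psi(x)}\frac{dx}x\Big).
\end{align*}
The function $x^\kappa e^{-2\Psi}$ is a multiple of a power of $x$ on each of $[\xi_0,\xi_1]$ and $[\xi_1,1]$. Its maximum is therefore attained at $\xi_0$, $\xi_1$ or $1$, and the last bracket is at most $k^{o(1)}\max\{k^{-1},k^{-2\gamma}\}$. Multiplying the two inequalities eliminates $x_*$:
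\[
k^2\le\Delta^2k^{o(1)}\max\{k^{2\gamma-1},1\}.
\]
This is \eqref{gap}.
\end{proof}

\begin{remark}\label{rem-unif}
Consider a family of admissible pairs that coincide on a fixed neighbourhood of $0$, with $a$, $1/a$, $a'$ and $V$ uniformly bounded elsewhere. The constants and remainders in the proof of \eqref{gap} depend only on the common part and on these bounds. So \eqref{gap} is uniform over the family.
\end{remark}

\subsection{Scalar operators with prescribed gaps}
When $\gamma\le1/2$, the exponent in \eqref{gap} is optimal by \eqref{weyl}. In this subsection we fix $K,M\ge0$ with $\gamma=\gamma(K,M)>1/2$, and a continuous function $g:(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{g}
g(\lambda)=\lambda^{3/4-\gamma/2+o(1)}\qquad(\lambda\to\infty).
\end{equation}
We will build an operator whose smallest gaps follow $g$ with any desired accuracy.

For $0<\varepsilon<e^{-e}$ and $\eta>0$, an \emph{$(\varepsilon,\eta)$-perturbation} is a pair $b,W\in C_c^\infty(0,\varepsilon)$ with
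\[
0\le b\le\eta,\qquad|xb'|\le(1+2\eta)K,\qquad0\le W\le(1+2\eta)^2M^2x^{\alpha-2}\omega^2 .
\]
It changes $(a,V)$ into $(ae^b,V+W)$. Note that $b=0$ if $K=0$, and $W=0$ if $M=0$. In the next two lemmas, $\varepsilon$ and $\eta$ are fixed, and $(a,V)$ is an admissible pair equal to $(x^\alpha,0)$ on $(0,\varepsilon]$.

\begin{lemma}\label{lem-quasi}
For all large real $k$ there is an $(\varepsilon,\eta)$-perturbation such that the perturbed operators $P_k$ have the following properties:
\begin{enumerate}
\item for every $n$, the map $k\mapsto\lambda_n(P_k)$ is continuous;
\item the distance from $k^2$ to the spectrum of $P_k$ is at most $k^{3/2-(1+\eta)\gamma+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K'=(1+\eta)K$ and $M'=(1+\eta)M$. Fix $\chi\in C^\infty(\mathbb R;[0,1])$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We keep the notation $w,\xi_1,\xi_2$. Together with $(b,W)$ we construct a solution $u$ of the perturbed equation, with $\lambda=k^2$, that is concentrated near $0$.

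\smallskip\noindent\textbf{Step 1: the potential.} On $(0,\xi_2]$ we take $b=0$. Let
\[
\nu=\frac{\sqrt{\mu(\alpha)-\mu}}\kappa,\qquad s=\frac{kx^\kappa}\kappa,\qquad W=\kappa^2x^{\alpha-2}U(s),\qquad u=kx^{(1-\alpha)/2}F(s).
\]
The equation for $u$ becomes
\begin{equation}\label{bessel}
s(sF')'=(\nu^2-s^2+U)F .
\end{equation}
The function $U$ will vanish on $(0,j/2]$, where $j$ is the first positive zero of the Bessel function $J_\nu$. We take $F=J_\nu$ there. Then
\begin{equation}\label{mass}
\int_{\{s\le j/2\}}u^2\,dx=\kappa\int_0^{j/2}sJ_\nu(s)^2\,ds
\end{equation}
is a positive constant independent of $k$.

Suppose $M>0$, and put $m=M'w/\kappa^2$ and $S=k\xi_1^\kappa/\kappa=o(m)$. The function $\rho_0=-sJ_\nu'/J_\nu$ solves $s\rho_0'=\rho_0^2+s^2-\nu^2$ and tends to $+\infty$ as $s\uparrow j$. For large $k$ we have $m>\nu$, and $\rho_0$ first reaches $m$ at a point $s_m\in(j/2,j)$. Let $\rho$ be the solution of
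\[
s\rho'=\chi(\rho-m)(\rho^2+s^2-\nu^2)
\]
that equals $\rho_0$ on $(0,s_m]$. The right-hand side is positive at $\rho=m$ and zero at $\rho=m+1$, so $m\le\rho\le m+1$ on $[s_m,\infty)$. Define
\[
U(s)=\chi(s/S-1)\big(1-\chi(\rho-m)\big)(\rho^2+s^2-\nu^2).
\]
This function is smooth and supported in $[s_m,2S]$, and
\[
0\le U\le(m+1)^2+4S^2=(1+o(1))m^2 .
\]
So $W$ is supported in $(0,\xi_2)$, and by \eqref{omega} it satisfies the required bound for large $k$.

On $(0,S]$ we have $s\rho'=\rho^2+s^2-\nu^2-U$, which is the Riccati equation of \eqref{bessel}. Hence $-sF'/F=\rho$ there, and
\[
0<F(S)\le C(j/S)^m=k^{-M'/\kappa^2+o(1)},\qquad|SF'(S)|\le(m+1)F(S).
\]
The amplitude of $u$ satisfies $r(\xi_1)^2\le Ck^2\xi_1^\kappa\big(F(S)^2+S^2F'(S)^2\big)$. Moreover \eqref{Omega} holds on $[\xi_1,\xi_2]$ with a constant independent of $k$, so $r(\xi_2)\le k^{o(1)}r(\xi_1)$ as in \eqref{middle}. We obtain
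\begin{equation}\label{decay1}
r(\xi_2)\le k^{1/2-M'/\kappa^2+o(1)} .
\end{equation}
If $M=0$ we take $U=0$. Then \eqref{decay1} still holds, since $J_\nu$ and $J_\nu'$ are bounded at infinity.

\smallskip\noindent\textbf{Step 2: the diffusion coefficient.} By mollifying $\operatorname{sgn}\cos2\theta$ and multiplying by a constant, we find a smooth $\pi$-periodic function $\sigma$ of mean zero with
\[
|\sigma|\le\Big(1+\frac{3\eta}2\Big)K,\qquad\frac1\pi\int_0^\pi\sigma(\theta)\cos2\theta\,d\theta=\frac{2K'}\pi .
\]
Let $\Sigma$ be the primitive of $\sigma$ with minimum $0$. Put
\[
\zeta(x)=\chi(3-x/\xi_2)\,\chi(3x/\varepsilon-1),\qquad\psi(x)=\frac{\zeta(x)}{kx^\kappa}.
\]
Then $\zeta$ is supported in $[2\xi_2,2\varepsilon/3]$ and equals $1$ on $[3\xi_2,\varepsilon/3]$. On $[\xi_2,\varepsilon]$ we have $\psi+|x\psi'|\le C/(kx^\kappa)\le C/\log^2k$. Starting from the Pr\"ufer angle of $u$ at $\xi_2$, solve on this interval
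\begin{multline}\label{feedback}
\Big(1-\frac\psi4\sigma(\theta)\sin2\theta\Big)\theta'
=x^{-\alpha/2}e^{-\psi\Sigma(\theta)/2}\Big(k+\frac\mu kx^{\alpha-2}\sin^2\theta\Big)\\
+\frac14\Big(\frac\alpha x+\psi'\Sigma(\theta)\Big)\sin2\theta .
\end{multline}
For large $k$ this is a regular equation, smooth and periodic in $\theta$, so the solution exists on the whole interval. We set
\[
b=\psi\,\Sigma(\theta).
\]
Then \eqref{feedback} is exactly the angle equation in \eqref{prufer-eq} for the coefficient $x^\alpha e^b$. Thus $\theta$ is the Pr\"ufer angle of the continuation of $u$ to $(0,\varepsilon]$.

From \eqref{feedback} we get, successively,
\[
\theta'=kx^{-\alpha/2}+O(1/x),\qquad xb'=\zeta\sigma(\theta)+O\big(1/(kx^\kappa)\big).
\]
So $b$ satisfies the required bounds for large $k$ (if $K=0$, then $\Sigma=0$ and $b=0$). The amplitude equation becomes
\[
\frac{r'}r=-\frac{\alpha+\zeta\sigma(\theta)}{4x}\cos2\theta+O(k^{-1}x^{-1-\kappa}).
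\]
Apply Lemma~\ref{lem-aver}, with the coefficient $x^\alpha$, on $[3\xi_2,\varepsilon/3]$. The intervals $[\xi_2,3\xi_2]$ and $[\varepsilon/3,\varepsilon]$ contribute $O(1)$ to $\log r$. With \eqref{decay1}, this gives
\begin{equation}\label{decay2}
r(x)\le C\xi_2^{K'/(2\pi)}r(\xi_2)\le k^{1/2-(1+\eta)\gamma+o(1)},\qquad\varepsilon/3\le x\le\varepsilon .
\end{equation}

\smallskip\noindent\textbf{Step 3: conclusion.} Let $f=\phi u$, where $\phi$ is a fixed smooth function equal to $1$ on $[0,2\varepsilon/3]$ and supported in $[0,\varepsilon)$. We check that $f\in\mathcal H$. Near $0$ we have $f=x^{(1-\alpha)/2}z$, with $z=kJ_\nu(kx^\kappa/\kappa)$ bounded and $xz'^2+\kappa^2\nu^2z^2/x$ integrable. The cut-offs $\chi_n(x)=\chi(n^{-1}\log(1/x)-1)$ satisfy $\int x\chi_n'^2\to0$. By \eqref{ground}, $(\chi_nf)$ is a Cauchy sequence in $\mathcal H$, as required.

The function $(P_k-k^2)f=-2x^\alpha\phi'u'-(x^\alpha\phi')'u$ is supported in $[2\varepsilon/3,\varepsilon]$ and bounded by $Ckr$. Property 2 follows from \eqref{mass}, \eqref{decay2} and self-adjointness.

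Finally, by continuous dependence in the differential equations above, $b$ and $W$ are continuous in $k$ for the uniform norm. Their supports stay away from $0$ when $k$ is bounded. This gives property 1.
\end{proof}

The lemma places one eigenvalue near $k^2$. As $k$ grows, this eigenvalue must pass through the rest of the spectrum, and this forces small gaps.

\begin{lemma}\label{lem-cross}
For every $N$ there are an $(\varepsilon,\eta)$-perturbation and an index $n>N$ such that the perturbed eigenvalues satisfy $\lambda_{n+1}-\lambda_n<g(\lambda_n)$.
\end{lemma}

\begin{proof}
Let $R_k=k^{3/2-(1+\eta/2)\gamma}\le k$ and $I_k=(k^2-R_k,k^2+R_k)$. By Lemma~\ref{lem-quasi} and \eqref{g}, there is $k_1$ such that, for all $k\ge k_1$, the interval $I_k$ contains an eigenvalue of $P_k$, lies to the right of $0$ and of $\lambda_N^\varepsilon$, and satisfies $g>2R_k$ on $I_k$.

The sets $O_n=\{k\ge k_1:\lambda_n(P_k)\in I_k\}$ are open in $[k_1,\infty)$ and cover it. Each is bounded, because $\lambda_n(P_k)\le\lambda_n^\varepsilon$ by \eqref{sandwich}. Since $[k_1,\infty)$ is connected, they cannot be pairwise disjoint. So some $I_k$ contains two eigenvalues of $P_k$, and hence two consecutive ones. Their indices exceed $N$, again by \eqref{sandwich}.
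\end{proof}

Let $\lambda_n^0>0$ be the eigenvalues of the model. By \eqref{gap} for the model, and since $\gamma>1/2$ in \eqref{g}, we can fix $n_0$ such that $\lambda_{n+1}^0-\lambda_n^0>g(\lambda_n^0)$ for all $n\ge n_0$.

\begin{theorem}\label{thm-prescribed}
Let $\gamma(K,M)>1/2$, and let $g$ and $n_0$ be as above. Let $h$ be continuous with $0<h\le g$, and let $0<\eta_0<1$. There is an admissible pair $(a,V)$, smooth on $(0,1]$, such that
\begin{equation}\label{shape}
\begin{gathered}
K(a)=K,\qquad M(V)=M,\qquad x^\alpha\le a\le e^{\eta_0}x^\alpha,\qquad V\ge0,\\
(a,V)=(x^\alpha,0)\text{ on }[\eta_0,1],\qquad a\equiv x^\alpha\text{ if }K=0,\qquad V\equiv0\text{ if }M=0,
\end{gathered}
\end{equation}
and such that, with $D_n=\lambda_{n+1}-\lambda_n-g(\lambda_n)$,
\begin{itemize}
\item[(a)] $|\lambda_n-\lambda_n^0|<\eta_0$ for $n\le n_0$;
\item[(b)] $D_n>-h(\lambda_n)$ for all $n\ge n_0$;
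\item[(c)] $D_n<h(\lambda_n)$ for infinitely many $n$.
\end{itemize}
In particular, the exponent in \eqref{gap} is optimal.
\end{theorem}

\begin{proof}
We construct by induction smooth pairs $(a_i,V_i)$, each equal to the model near $0$, and indices $n_0<n_1<\cdots$. The pair $(a_i,V_i)$ will satisfy (a), (b), and the inequality in (c) for $n=n_1,\dots,n_i$. For $i=0$ we take the model.

\smallskip\noindent\textbf{Step 1: protecting the low eigenvalues.} Since $K(a_i)=M(V_i)=0$, Theorem~\ref{thm-gap} gives $N_i>n_i$ such that $D_n>0$ for all $n\ge N_i$. Let $(\mathcal C_i)$ be the list made of (a), of (b) for $n_0\le n<N_i$, and of (c) for $n_1,\dots,n_i$. It consists of finitely many strict inequalities, involving only $\lambda_1,\dots,\lambda_{N_i}$.

By \eqref{sandwich}, we can choose $0<\varepsilon_i<\min\{e^{-e},2^{-i}\eta_0\}$ with two properties. First, $(a_i,V_i)$ is the model on $(0,\varepsilon_i]$. Second, $(\mathcal C_i)$ holds for every admissible pair with $a\ge a_i$ and $V\ge V_i$ that agrees with $(a_i,V_i)$ on $[\varepsilon_i,1]$.

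\smallskip\noindent\textbf{Step 2: tuning the smallest high gap.} Lemma~\ref{lem-cross} provides an $(\varepsilon_i,2^{-i}\eta_0)$-perturbation $(b,W)$ that makes $D_n<0$ for some $n>N_i$. For $0\le t\le1$, let $D_n(t)$ correspond to $(a_ie^{tb},V_i+tW)$. All these pairs equal the model on a fixed neighbourhood of $0$. By Remark~\ref{rem-unif}, there is $N'$ such that $D_n(t)>0$ for all $n>N'$ and all $t$.

The continuous function $\min_{N_i\le n\le N'}D_n(t)$ is positive at $t=0$ and negative at $t=1$. We choose a zero $t$ and let $(a_{i+1},V_{i+1})$ be the corresponding pair. It satisfies $(\mathcal C_i)$. Moreover $D_n\ge0$ for all $n\ge N_i$, with equality at some index $n_{i+1}\geq N_i$. This completes the induction.

\smallskip\noindent\textbf{Step 3: the limit.} The successive perturbations have disjoint supports, accumulating only at $0$. They define a smooth admissible pair $(a,V)$ with $K(a)\le K$ and $M(V)\le M$, which has all the other properties in \eqref{shape}. By Step 1 it satisfies every $(\mathcal C_i)$, and hence (a), (b) and (c).

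By (c), $\lambda_{n+1}-\lambda_n\le2g(\lambda_n)=n^{3/2-\gamma+o(1)}$ for infinitely many $n$. Since $3/2-\gamma<1$, \eqref{gap} forces $\gamma(K(a),M(V))\ge\gamma$. Therefore $K(a)=K$ and $M(V)=M$.
\end{proof}

\subsection{The vectorial operator}
We return to an arbitrary admissible pair. Adding the same positive constant to $V$ and to $A$ does not change \eqref{sys}, so from now on we assume $\lambda_1>0$. The eigenvalues of $P-A$ are the numbers $\lambda_n-\alpha_i$. Put
\begin{equation}\label{dn}
\delta=\alpha_2-\alpha_1,\qquad d_n=\min_{l\ne n}\ \min_\pm|\lambda_l-\lambda_n\pm\delta| .
\end{equation}
Condition \eqref{NR} says that $d_n>0$ for all $n$. To separate the $n$-th mode from the others, we use the entire functions
\[
F_n(z)=\prod_{l\ne n}\Big(1-\frac z{\lambda_l}\Big),\qquad G_n(z)=F_n(z+\alpha_1)F_n(z+\alpha_2).
\]

\begin{proposition}\label{prop-G}
Assume \eqref{NR}. Then $G_n(\lambda_l-A)=0$ for $l\ne n$, and there is $C$ independent of $n$ such that
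\[
|G_n(z)|\le Ce^{C\sqrt{|z|}},\qquad\|G_n(\lambda_n-A)^{-1}\|\le\frac{e^{Cn}}{\min\{1,d_n\}} .
\]
\end{proposition}

\begin{proof}
For $l\ne n$, $G_n(z)$ contains the factor $(\lambda_l-z-\alpha_1)(\lambda_l-z-\alpha_2)$, which vanishes at $\lambda_l-A$ by the Cayley--Hamilton theorem. The upper bound for $G_n$ follows from $\lambda_l\ge cl^2$. We claim that
\begin{equation}\label{Flow}
|F_n(z)|\ge e^{-Cn}\min\Big\{1,\min_{l\ne n}|z-\lambda_l|\Big\}\qquad\text{if }|z-\lambda_n|\le|\delta| .
\end{equation}
Since the zeros of $F_n$ are simple, it suffices to consider large $n$. We split the product in three and use Theorem~\ref{thm-gap}.
\begin{itemize}
\item For $l>2n$ we have $\lambda_l\ge2|z|$. These factors contribute at least $\exp(-2|z|\sum_{l>2n}\lambda_l^{-1})\ge e^{-Cn}$.
\item For $\sqrt n<|l-n|\le n$, \eqref{weyl} gives $|1-z/\lambda_l|\ge c|l-n|/n$, with $c\le1$. These factors contribute at least $(c^nn!/n^n)^2\ge e^{-Cn}$.
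\item The eigenvalues with $0<|l-n|\le\sqrt n$ are $n^{-C}$-separated by \eqref{gap}, so all but at most one are at distance at least $n^{-C}/2$ from $z$. These factors contribute at least $n^{-C\sqrt n}$ times the minimum in \eqref{Flow}.
\end{itemize}
This proves \eqref{Flow}. In particular $|F_n(\lambda_n)|\ge e^{-Cn}$, by \eqref{gap}.

The eigenvalues of $G_n(\lambda_n-A)$ are $F_n(\lambda_n)F_n(\lambda_n\pm\delta)$. If $\delta\ne0$, we conclude by diagonalizing $A$. If $\delta=0$, the determinant is at least $e^{-Cn}$ and the entries are at most $e^{Cn}$ by Cauchy's formula, so Cramer's rule applies.
\end{proof}

\section{Boundary approximate controllability}\label{sec-approx}
The first result of \cite{AHSS} extends to all admissible pairs, whatever the value of $\gamma$.

\begin{theorem}\label{thm-approx}
Let $(a,V)$ be admissible and assume \eqref{kalman}. For any $T>0$, system \eqref{sys} is approximately controllable at time $T$ if and only if \eqref{NR} holds.
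\end{theorem}

\begin{proof}
\textbf{Necessary condition.} Suppose $\lambda_n-\alpha_1=\lambda_l-\alpha_2$ with $n\ne l$. Then $\alpha_1,\alpha_2$ are real and distinct. By \eqref{kalman}, $A^*$ has corresponding eigenvectors $E_1,E_2$ with $B^*E_i=1$. The nonzero function $\varphi_0=\beta_lE_1\Phi_n-\beta_nE_2\Phi_l$ satisfies \eqref{uc}.

\smallskip\noindent\textbf{Sufficient condition.} Suppose \eqref{NR} and \eqref{uc}. By analyticity, the series vanishes for all $t>0$. Given $L>0$, every sufficiently long partial sum is therefore $O(e^{-Lt})$ as $t\to\infty$. Being an exponential polynomial, it contains no term $t^pe^{-zt}$ with $\Re z<L$. By \eqref{NR}, different indices $n$ contribute different exponents $z=\lambda_n-\alpha_i$. Since $L$ is arbitrary, $B^*e^{tA^*}\varphi_n\equiv0$ for every $n$, and \eqref{kalman} gives $\varphi_n=0$.
\end{proof}

\section{Boundary null controllability}\label{sec-null}
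We first express the minimal time through the numbers $d_n$ of \eqref{dn}. Because of the logarithmic remainder in \eqref{weyl}, we solve the moment problem directly instead of quoting \cite{BBGO}. The following multiplier is classical.

\begin{lemma}\label{lem-mult}
For each $C_1>0$ there is $C$ with the following property. For $0<\tau\le1$ there is a probability measure $m$ on $[0,\tau]$ whose Laplace transform $L(z)=\int e^{-zt}\,dm(t)$ satisfies $|L(is)|\le e^{C/\tau-C_1\sqrt{|s|}}$ for all $s\in\mathbb R$.
\end{lemma}

\begin{proof}
Let $J=\lceil4eC_1^2/\tau\rceil$ and $t_j=\tau J/(2\max\{j,J\}^2)$, so that $\sum_{j\geq1} t_j\le\tau$. Let $m$ be the infinite convolution of the uniform probability measures on the intervals $[0,t_j]$. Then $|L(is)|\le\prod_j\min\{1,2/(t_j|s|)\}$. If $p=\lfloor C_1\sqrt{|s|}\rfloor\ge J$, each of the first $p$ factors is at most $1/e$. So $|L(is)|\le e^{J-p}$ in all cases.
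\end{proof}

\begin{proposition}\label{prop-time}
Let $(a,V)$ be admissible and assume \eqref{kalman}. If \eqref{NR} fails, system \eqref{sys} is not null controllable at any time. If \eqref{NR} holds, it is null controllable for $T>T_0$ and not for $T<T_0$, where
\[
T_0=\limsup_{n\to\infty}\frac{\log^+(1/d_n)}{\lambda_n}.
\]
If moreover $d_n\ge cn^{-C}$ for all $n$, then for every $T>0$ and $y_0\in X$ there is a null control such that
\begin{equation}\label{cost}
\|v\|_{L^2(0,T)}\le Ce^{C/T}\|y_0\|_X ,
\end{equation}
with $C$ independent of $T$ and $y_0$.
\end{proposition}

\begin{proof}
\textbf{Construction of the controls.} Assume \eqref{NR}. Fix $\tau_0\in(0,1]$ with $e^{\tau_0\|A\|}\le3/2$, and let $0<\tau\le\min\{\tau_0,T\}$. Take $L$ from Lemma~\ref{lem-mult}, with $C_1$ larger than the constant in the upper bound for $G_n$. Since $\|e^{tA}-I\|\le1/2$ on $[0,\tau]$ and $L(\lambda_n)\ge e^{-\tau\lambda_n}$, we have $\|L(\lambda_n-A)^{-1}\|\le2e^{\tau\lambda_n}$.

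By \eqref{kalman}, there are scalars $p_n,p_n'$ such that
\[
p_nB+p_n'AB=\beta_n^{-1}G_n(\lambda_n-A)^{-1}L(\lambda_n-A)^{-1}e^{-T(\lambda_n-A)}y_n(0).
\]
Set $H_n(z)=L(z)G_n(z)\big(p_n+p_n'(\lambda_n-z)\big)$. By Proposition~\ref{prop-G},
\[
\beta_nH_n(\lambda_n-A)B=e^{-T(\lambda_n-A)}y_n(0),\qquad H_n(\lambda_l-A)=0\quad(l\ne n).
\]
By Theorem~\ref{thm-PW}, $H_n$ is the Laplace transform of a function $f_n\in L^2(0,\tau)$, which we extend by zero. Using \eqref{weyl} and $|y_n(0)|\le Cn\|y_0\|_X$, we find
\[
\|f_n\|_{L^2}\le Ce^{CT+C/\tau}\,\frac{e^{Cn-(T-\tau)\lambda_n}}{\min\{1,d_n\}}\,\|y_0\|_X .
\]
If $T>T_0$, take also $\tau<T-T_0$. Then $v(t)=\Re\sum_nf_n(T-t)$ converges in $L^2(0,T)$. It satisfies \eqref{moment}, since these equations have real coefficients.

Suppose $d_n\ge cn^{-C}$. For $T\le2\tau_0$ take $\tau=T/2$. Then \eqref{cost} follows from $\sum_ne^{Cn-cTn^2}\le Ce^{C/T}$. For larger $T$, use the control for the time $2\tau_0$ and then switch it off.

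\smallskip\noindent\textbf{Lower bound for the time.} If $\delta=0$, then $d_n\ge cn^{-C}$ by \eqref{gap}. If $\delta\notin\mathbb R$, then $\delta$ is purely imaginary and $d_n\ge|\delta|$. In both cases \eqref{NR} holds and $T_0=0$, so there is nothing to prove.

Let $\alpha_1\ne\alpha_2$ be real. By \eqref{kalman}, $B=U_1+U_2$ with $AU_i=\alpha_iU_i$ and $U_i\ne0$. Assume that \eqref{sys} is null controllable at time $T$. By the closed graph theorem, the null controls of minimal norm satisfy $\|v\|_{L^2}\le C_T\|y_0\|_X$. Given $n$, choose $l\ne n$ and $\{i,j\}=\{1,2\}$ so that $z=\lambda_n-\alpha_i$ and $z'=\lambda_l-\alpha_j$ satisfy $|z-z'|=d_n$. For $y_0=U_i\Phi_n$, \eqref{moment} gives
\[
\beta_n\widehat v(z)=e^{-Tz},\qquad\widehat v(z')=0 .
\]
The derivative of $\widehat v$ is bounded by $C_T\|v\|_{L^2}$ on $[-\|A\|,\infty)$. Hence
\[
e^{-T\lambda_n}\le C_T|\beta_n|\,d_n\le C_Tn^2d_n .
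\]
It follows that $d_n>0$ for all $n$, and that $T\ge T_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let $0\le\alpha<1$ and $\mu\le\mu(\alpha)$, and assume \eqref{kalman}.
\begin{enumerate}
\item Let $(a,V)$ be admissible. Suppose that
\[
\frac{K(a)}{\pi(2-\alpha)}+\frac{4M(V)}{(2-\alpha)^2}<\frac32 ,
\]
or that $A$ does not have two distinct real eigenvalues. Then, for every $T>0$, approximate controllability, null controllability and \eqref{NR} are equivalent. When they hold, so does the cost estimate \eqref{cost}.
\item Suppose that $A$ has two distinct real eigenvalues and that the model pair satisfies \eqref{NR}. Let $K,M\ge0$ satisfy
\[
\frac{K}{\pi(2-\alpha)}+\frac{4M}{(2-\alpha)^2}=\frac32 .
\]
For every $T_*\in[0,+\infty]$ and $\eta_0\in(0,1)$ there is an admissible pair, smooth on $(0,1]$ and satisfying \eqref{shape}, for which \eqref{sys} is approximately controllable at every time, null controllable for $T>T_*$, and not null controllable for $T<T_*$.
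\end{enumerate}
\end{theorem}

\begin{proof}
1. In view of Theorem~\ref{thm-approx} and Proposition~\ref{prop-time}, it is enough to show that \eqref{NR} implies $d_n\ge cn^{-C}$. For $\delta=0$ or $\delta\notin\mathbb R$, this was seen in the previous proof. If $\gamma(K(a),M(V))<3/2$, then $\lambda_{n+1}-\lambda_n\to\infty$ by \eqref{gap}. So $d_n\to\infty$, and \eqref{NR} gives $\inf_nd_n>0$.

\smallskip
2. Order the eigenvalues of $A$ so that $\delta>0$, and put
\[
h(\lambda)=\begin{cases}e^{-T_*\lambda}&\text{if }T_*<\infty,\\ e^{-\lambda^2}&\text{if }T_*=\infty,\end{cases}
\qquad g=\delta+2h .
\]
Since $\gamma(K,M)=3/2$, the function $g$ satisfies \eqref{g}. Fix $n_0$ as in Theorem~\ref{thm-prescribed}. The model satisfies \eqref{NR}, so after decreasing $\eta_0$ we may assume
\begin{equation}\label{low}
|\lambda_l^0-\lambda_n^0-\delta|>2\eta_0\qquad\text{for } n<l\le n_0 .
\end{equation}
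The pair given by Theorem~\ref{thm-prescribed} satisfies
\begin{align*}
\lambda_{n+1}-\lambda_n&>\delta+h(\lambda_n)&&\text{for all }n\ge n_0,\\
\lambda_{n+1}-\lambda_n&<\delta+3h(\lambda_n)&&\text{for infinitely many }n .
\end{align*}
Let $n<l$. If $l>n_0$, then $\lambda_l-\lambda_n\ge\lambda_l-\lambda_{l-1}>\delta$. If $l\le n_0$, then $\lambda_l-\lambda_n\ne\delta$ by \eqref{low} and property (a). So \eqref{NR} holds, and the system is approximately controllable at every time.

Since $h$ is nonincreasing, the two inequalities also show that $d_n\ge h(\lambda_n)$ for all $n>n_0$, and that $d_n\le3h(\lambda_n)$ for infinitely many $n$. Hence $T_0=T_*$, and Proposition~\ref{prop-time} concludes the proof.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Take $A=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ and $B=e_1$ in part 1, and look at the first component. It follows that the scalar equation is null controllable at every time, with the cost \eqref{cost}, for all admissible pairs. This includes the pairs of part 2.
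\item The threshold is already present for $\alpha=\mu=0$. With $V=0$, a uniformly positive coefficient $a\in C^0([0,1])\cap C^\infty((0,1])$ with $\limsup_{x\to0}|xa'/a|=3\pi$ can produce any minimal time, and $3\pi$ is the least constant for which this happens. With $a=1$, the critical size of a nonnegative potential is $\frac94\,\omega(x)^2/x^2$.
\item We make no claim about null controllability at the time $T=T_*$ itself.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\bibitem{AHSS} B. Allal, A. Hajjaj, J. Salhi and A. Sbai, \emph{Boundary controllability for a coupled system of degenerate/singular parabolic equations}, arXiv:2104.00610.

\bibitem{ABM} D. Allonsius, F. Boyer and M. Morancey, \emph{Spectral analysis of discrete elliptic operators and applications in control theory}, Numer. Math. 140 (2018).

\bibitem{ABGT11} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, \emph{The Kalman condition for the boundary controllability of coupled parabolic systems. Bounds on biorthogonal families to complex matrix exponentials}, J. Math. Pures Appl. 96 (2011).

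\bibitem{ABGT14} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, \emph{Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences}, J. Funct. Anal. 267 (2014).

\bibitem{ABGT16} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, \emph{New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence}, J. Math. Anal. Appl. 444 (2016).

\bibitem{AE} F. V. Atkinson and W. N. Everitt, \emph{Bounds for the point spectrum for a Sturm--Liouville equation}, Proc. Roy. Soc. Edinburgh Sect. A 80 (1978).

\bibitem{BBGO} A. Benabdallah, F. Boyer, M. Gonz\'alez-Burgos and G. Olive, \emph{Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains}, SIAM J. Control Optim. 52 (2014).

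\bibitem{BBM} A. Benabdallah, F. Boyer and M. Morancey, \emph{A block moment method to handle spectral condensation phenomenon in parabolic control problems}, Ann. H. Lebesgue 3 (2020).

\bibitem{CZ} C. Castro and E. Zuazua, \emph{Concentration and lack of observability of waves in highly heterogeneous media}, Arch. Ration. Mech. Anal. 164 (2002).

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{DP} L. Demanet and G. Peyr\'e, \emph{Compressive wave computation}, arXiv:0809.0678.

\bibitem{FR} H. O. Fattorini and D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Ration. Mech. Anal. 43 (1971).

\bibitem{FBT} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos and L. de Teresa, \emph{Boundary controllability of parabolic coupled equations}, J. Funct. Anal. 259 (2010).

\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar and L. de Teresa, \emph{Boundary null controllability of a class of 2-d degenerate parabolic PDEs}, arXiv:2412.08767.

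\bibitem{KS} W. Kirsch and B. Simon, \emph{Universal lower bounds on eigenvalue splittings for one dimensional Schr\"odinger operators}, Comm. Math. Phys. 97 (1985).

\bibitem{Ouaili} L. Ouaili, \emph{Minimal time of null controllability of two parabolic equations}, Math. Control Relat. Fields 10 (2020).

\bibitem{Remling} C. Remling, \emph{The absolutely continuous spectrum of one-dimensional Schr\"odinger operators with decaying potentials}, Comm. Math. Phys. 193 (1998).

\bibitem{Rudin} W. Rudin, \emph{Real and Complex Analysis}, third edition, McGraw-Hill, 1987.

\bibitem{Samb} E. H. Samb, \emph{Boundary null-controllability of two coupled parabolic equations: simultaneous condensation of eigenvalues and eigenfunctions}, arXiv:1902.04472.
\end{thebibliography}

\end{document}
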